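# Risk-Free Objectives for Second-Best Toll Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

When the user equilibrium (UE) is not unique, second-best toll pricing (SBTP) has a risk-prone form, which plans for the best equilibrium, and a risk-averse form, which plans for the worst. We ask for which design objectives this choice affects the optimal value. We assume fixed demands, travel times that are continuous and monotone on the nonnegative orthant, and a compact convex toll set with nonempty interior. An objective is called *risk-free* if, for all such travel times and almost every demand, the two optimal values agree whatever continuous cost of tolling is added. Among continuous objectives that ignore the travel times of unused links, we characterize the risk-free ones by two conditions that do not involve the travel time function. The main step shows that, for almost every demand and at all tolls simultaneously, small toll changes can enforce the extreme equilibrium responses to any accuracy. If the zero toll is feasible, total travel time and revenue are risk-free on every network. In that case the two optimal average travel times are the left and right limits of one nondecreasing function of the demand level. A two-link example shows that the exceptional demands can be dense in an interval.

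## 1 Introduction

In Second-Best Toll Pricing (SBTP), a designer may charge only some links of a network, and motorists respond by settling into a user equilibrium (UE) [1, 2]. If travel times are monotone but not strictly so, one toll may produce many equilibria. Ban, Lu, Ferris and Liu [3] observed that the usual bilevel model is then risk-prone, since it counts on the most favorable equilibrium. They proposed a risk-averse *min-max* model, studied the existence of its solutions, and gave an algorithm for affine travel times. A risk-neutral model followed [4], and worst-case pricing has also been studied for boundedly rational motorists [5].

In the main example of [3], the risk-prone optimal value is 125 and the risk-averse optimal value is about 167.86. The objective there counts the travel time on one link three times. With equal weights the difference disappears. This suggests the question studied here: *which objectives can make risk aversion costly on more than a negligible set of demands?*

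We answer it for any given network and any compact convex toll set with nonempty interior. Travel times range over the continuous maps that are monotone on the nonnegative orthant, so they may be nonlinear, nonseparable and asymmetric. Objectives are continuous and ignore the travel times of unused links.

The analysis rests on the *response* of an equilibrium, which consists of its origin-destination (OD) costs and its flows on the tolled links. We first show that, outside countably many Lipschitz hypersurfaces of demands, every response that is extreme relative to the toll constraints can be enforced to any accuracy by a small change of the tolls (Theorem 1). This yields a formula for the risk-averse value at those demands (Theorem 2).

Our main result is a dichotomy (Theorem 3), based on two conditions. First, of two tied outcomes with equal OD costs, the objective must not prefer one that no feasible toll change favors. Second, it must be quasiconcave between tied outcomes with different tolled flows. If both conditions hold, the two models have the same value for almost every demand. If either fails, there are monotone travel times and a continuous cost of tolling for which the values differ on an open set of demands. For total travel time, with the zero toll feasible, we also determine the gap at every demand (Theorem 4).

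The two models are instances of strong and weak Stackelberg problems. Loridan and Morgan [6], extending a method of Molodtsov, approximate a weak problem by strong problems with a perturbed follower objective. Yu [7] bounds the gap at a fixed decision by the diameter of the follower's solution set. Several sufficient conditions for equal values are also known. In revenue maximization without congestion, a small discount breaks ties in the leader's favor [8]. The leader's value is independent of tie-breaking in generic bimatrix games [9], and a similar statement holds in Bayesian persuasion [10]. Here the travel times may be degenerate, the motorists interact, and the conditions are necessary as well as sufficient.

The closest mathematical result is Zajíček's theorem that a monotone operator is single-valued outside countably many Lipschitz hypersurfaces [11]. It implies that the response is unique for almost every pair of demand and toll. This does not settle our question, because the toll is chosen after the demand is known. The optimal toll can have a non-unique response for a whole interval of demands, as Section 6 shows. Theorem 1 extends Zajíček's conclusion, in the present setting, to a statement about all tolls at once.

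Section 2 sets up the models. Section 3 treats the enforcement of extreme responses. Section 4 proves the characterization and applies it to common objectives. Section 5 gives a solution approach for total travel time, Section 6 works through an example, and Section 7 concludes.

## 2 Risk-Prone and Risk-Averse SBTP

### 2.1 VI-Based UE Model

Let $A$ be the set of links and $W$ the set of OD pairs. Each $w\in W$ has a nonempty finite set $\mathcal R_w$ of routes, which we identify with their incidence vectors in $\{0,1\}^A$. For a demand $d\in D=(0,\infty)^W$ and a link cost vector $c$, the feasible link flows and the OD costs are

$$K(d)=\sum_{w\in W}d_w\,\mathrm{conv}\,\mathcal R_w,\qquad \pi_w(c)=\min_{r\in\mathcal R_w}c^Tr .$$

Thus

$$c^Tx\ge d^T\pi(c),\quad\forall x\in K(d). \tag{1}$$

Equality holds exactly when one, and hence every, route decomposition of $x$ uses only shortest routes.

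Tolls are measured in time units and charged on a set $P\subseteq A$. The toll vector $y$ lies in a compact convex set $K_y\subset\mathbb R^P$ with nonempty interior, for example the box used in [3]. We extend $y$ by zeros outside $P$ and write $x_P$ for the tolled part of a flow. The case $P=\emptyset$, in which $K_y$ is a point, is allowed. The normal cone of $K_y$ is

$$N(y)=\{n\in\mathbb R^P: n^T(y'-y)\le0,\ \forall y'\in K_y\}.$$

Travel time vectors lie in a set $\Omega$, fixed throughout as either $\mathbb R^A$ or $(0,\infty)^A$. The results hold for both choices. A function $t:\mathbb R^A_+\to\Omega$ is *admissible* if it is continuous and $(t(x)-t(x'))^T(x-x')\ge0$ for all $x,x'\ge 0$. For $p=(d,y)$, the UE solution set is given by the variational inequality (VI)

$$S(p)=\{x\in K(d):(t(x)+y)^T(x'-x)\ge0,\ \forall x'\in K(d)\}. \tag{2}$$

A *state* at $p$ is a pair $(x,\tau)\in K(d)\times\Omega$ with $(\tau+y)^Tx=d^T\pi(\tau+y)$. Hence $x\in S(p)$ if and only if $(x,t(x))$ is a state.

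**Lemma 1** *For admissible $t$, the set $S(p)$ is nonempty, compact and convex. If $p_n\to p\in D\times K_y$ and $x_n\in S(p_n)$, then $\{x_n\}$ is bounded and its limit points lie in $S(p)$.*

**Proof.** The first statement is standard [12, Corollary 2.2.5 and Theorem 2.3.5]. The second holds because $K$ is locally bounded with closed graph, and both sides of the state equation are continuous. □

The *response* of $x\in S(p)$ and the *response set* are

$$z(p,x)=\big(\pi(t(x)+y),\,-x_P\big),\qquad Z(p)=\{z(p,x):x\in S(p)\}.$$

The next lemma is a form of the sensitivity inequalities of Hall [13] and of Dafermos and Nagurney [14].

**Lemma 2** *For admissible $t$, if $z\in Z(p)$ and $z'\in Z(p')$, then $(p-p')^T(z-z')\ge0$.*

**Proof.** Let $x,x'$ be the corresponding equilibria, and put $c=t(x)+y$ and $c'=t(x')+y'$. By monotonicity, the state equations and (1),

$$(y-y')^T(x-x')\le(c-c')^T(x-x')\le(d-d')^T(\pi(c)-\pi(c')).\qquad\square$$

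We next describe how two equilibria can coexist, in terms that do not refer to $t$. A *tie* at $p$ is an ordered pair of states $(x^0,\tau^0),(x^1,\tau^1)$ with $x^0\ne x^1$ such that $(x^0,\tau^1)$ and $(x^1,\tau^0)$ are also states. For a tie we write

$$x^\lambda=(1-\lambda)x^0+\lambda x^1,\qquad \tau^\lambda=(1-\lambda)\tau^0+\lambda\tau^1,\qquad c^\lambda=\tau^\lambda+y .$$

For all $\lambda,\mu\in[0,1]$, the flow $x^\mu$ minimizes the cost $c^\lambda$ over $K(d)$. So any two distinct points $(x^\lambda,\tau^\lambda)$ of the segment again form a tie, and

$$(c^0)^T(x^1-x^0)=(\tau^1-\tau^0)^T(x^1-x^0)=0. \tag{3}$$

Moreover, $\pi(c^\lambda)$ is affine in $\lambda\in[0,1]$. Indeed, its components are concave, and their positive combination $d^T\pi(c^\lambda)=(c^\lambda)^Tx^0$ is affine.

The following lemma reflects the known convexity of primal-dual solution sets of monotone problems [15].

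**Lemma 3** *Let $t$ be admissible, let $x^0\ne x^1$ belong to $S(p)$, and put $\tau^i=t(x^i)$. Then:*

*(a) the two states form a tie;*

*(b) $t_a(x^\lambda)=\tau^\lambda_a$ whenever $\lambda\in[0,1]$ and $x^\lambda_a>0$;*

*(c) $z(p,\cdot)$ is affine on $S(p)$.*

**Proof.** By (2), both $(c^0)^T(x^1-x^0)$ and $(c^1)^T(x^0-x^1)$ are nonnegative. Their sum is nonpositive by monotonicity. Both therefore vanish, which proves (a).

For $\xi\ge0$, the function $\lambda\mapsto(\tau^\lambda-t(\xi))^T(x^\lambda-\xi)$ is affine by (3). It is nonnegative at $0$ and $1$, hence on $[0,1]$. Let $\xi$ be $x^\lambda$ with coordinate $a$ changed by $\pm\delta$. Dividing by $\delta$ and letting $\delta\to0^+$ gives (b).

The flow $x^\lambda\in S(p)$ minimizes both $c^\lambda$ and $t(x^\lambda)+y$. Each OD pair has a used route. That route is shortest for both cost vectors, and by (b) it has the same cost under both. Hence $\pi(t(x^\lambda)+y)=\pi(c^\lambda)$, which proves (c). □

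### 2.2 The Two SBTP Models

An *objective* is a continuous function $f(d,y,x,\tau)$, defined whenever $(x,\tau)$ is a state at $(d,y)\in D\times K_y$. We require it to take the same value at two states that differ only in the travel times of links with zero flow. This covers every continuous function of tolls and flows, as well as weighted sums $\sum_a\omega_a\tau_ax_a$ and continuous functions of the OD costs.

Given $t$, put $\hat f(p,x)=f(p,x,t(x))$ and

$$\eta(p)=\min_{x\in S(p)}\hat f(p,x),\qquad\Phi(p)=\max_{x\in S(p)}\hat f(p,x).$$

By Lemma 1, $\eta$ is lower semicontinuous, $\Phi$ is upper semicontinuous, and both are locally bounded. The risk-prone and risk-averse models of [3] are

$$\textit{RPSBTP}\qquad V_p(d)=\min_{y\in K_y}\eta(d,y),$$

$$\textit{RASBTP}\qquad V_a(d)=\inf_{y\in K_y}\Phi(d,y).$$

We call a demand $d$ *gap-free* if

$$\inf_{y\in K_y}[\Phi(d,y)+g(y)]=\min_{y\in K_y}[\eta(d,y)+g(y)] \tag{4}$$

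for every continuous $g:K_y\to\mathbb R$. One may read $g$ as a collection cost or a political cost of tolling. The choice $g=0$ gives $V_a(d)=V_p(d)$. An equivalent requirement is

$$\liminf_{y'\to y}\Phi(d,y')=\eta(d,y),\quad\forall y\in K_y, \tag{5}$$

where $y'$ ranges over $K_y$ and may equal $y$. Clearly (5) implies (4). For the converse, take $g=M\|\cdot-y\|$ and let $M\to\infty$. Thus, at a gap-free demand, every risk-prone objective value can be guaranteed to any accuracy by a nearby toll.

An objective is *risk-free* if, for every admissible $t$, Lebesgue-almost every $d\in D$ is gap-free.

## 3 Enforcing Extreme UE Responses

### 3.1 The Enforcement Theorem

A response $z\in Z(d,y)$ is *enforceable* if there are tolls $y_n\in K_y$ with

$$y_n\to y,\qquad\max_{z'\in Z(d,y_n)}\|z'-z\|\to0 .$$

The demand is held fixed here, and *all* equilibria under $y_n$ must have responses close to $z$. To account for the toll constraints, define

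$$C(p)=Z(p)+\big(\{0\}\times N(y)\big).$$

For interior tolls, $C(p)=Z(p)$. By Lemmas 1 and 3, $Z(p)$ is compact and convex. The cone $N(y)$ contains no line because $K_y$ has interior points. Hence $C(p)$ is closed and convex and contains no line. Its extreme points lie in $Z(p)$, since $z+(0,n)$ is the midpoint of $z$ and $z+(0,2n)$. By Theorem A.1 in Appendix A,

$$C(p)=\mathrm{conv}(\mathrm{ext}\,C(p))+\big(\{0\}\times N(y)\big). \tag{6}$$

A set of demands is *thin* if it is contained in countably many Lipschitz hypersurfaces. A thin set has measure zero, and it is countable when $|W|=1$.

**Theorem 1** *For every admissible $t$ there is a thin set $E\subset D$ such that, for every $d\in D\setminus E$ and every $y\in K_y$, each extreme point of $C(d,y)$ is enforceable.*

**Proof.** Let $U\subset\mathbb R^P$ and $V\subset\mathbb R^W\times\mathbb R^P$ be open balls with rational centers and radii. Let $E_{U,V}$ be the set of demands $d$ such that:

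(i) for some $y\in U\cap K_y$, the set $C(d,y)$ has an extreme point in $V$;

(ii) there is no $y'\in U\cap K_y$ with $Z(d,y')\subset V$.

Let $E$ be the union of these countably many sets. For $d\notin E$, the conclusion follows by taking small balls around the given toll and the given extreme point. It remains to show that each $E_{U,V}$ is thin.

Fix $d\in E_{U,V}$, take $y$ from (i), and put $p=(d,y)$. By Theorem A.1, $V$ contains an exposed point of $C(p)$. This point is the unique maximizer over $C(p)$, and hence over $Z(p)$, of some linear function $z\mapsto q^Tz$. Write $q=(e,u)$. Since the function is bounded above on $C(p)$, we have $u^Tn\le0$ for all $n\in N(y)$. Thus $u$ is a limit of feasible directions of $K_y$ at $y$.

As $Z(p)$ is compact, its maximizers remain in $V$ when $q$ is changed slightly. After such a change and a rescaling, we may assume that $\|e\|=1$, that $y+\delta u\in K_y$ for small $\delta>0$, and that

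$$\arg\max_{z\in Z(p)}q^Tz\subset V. \tag{7}$$

Suppose that there are $d_n\in E_{U,V}\setminus\{d\}$ with $\delta_n=\|d_n-d\|\to0$ and $(d_n-d)/\delta_n\to e$. Put $p_n=(d_n,y+\delta_nu)$. For large $n$, condition (ii) for $d_n$ provides $z_n\in Z(p_n)\setminus V$. By Lemma 1, a subsequence converges to some $\bar z\in Z(p)\setminus V$. Lemma 2 gives

$$\left(\frac{p_n-p}{\delta_n}\right)^T(z_n-z)\ge0,\quad\forall z\in Z(p).$$

In the limit, $q^T\bar z\ge q^Tz$ for all $z\in Z(p)$, contradicting (7).

So each point of $E_{U,V}$ has a direction from which $E_{U,V}$ does not approach it. By Lemma A.1, $E_{U,V}$ is thin. □

When $P=\emptyset$, enforceability forces $Z(p)$ to be a singleton. Theorem 1 then says that untolled equilibrium OD costs are unique outside a thin set, which is the conclusion of [11] for this model.

### 3.2 The Risk-Averse Value

Let

$$\Psi(p)=\inf_{z\in\mathrm{ext}\,C(p)}\ \max\{\hat f(p,x):x\in S(p),\ z(p,x)=z\}.$$

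In $\Psi$, the designer chooses an extreme response, and the worst case is taken only over equilibria having that response.

**Theorem 2** *Let $t$ be admissible and $d\in D\setminus E$. For every objective $f$ and every $y\in K_y$,*

$$\liminf_{y'\to y}\Phi(d,y')\le\Psi(d,y)\le\Phi(d,y).$$

*In particular, $V_a(d)=\inf_{y\in K_y}\Psi(d,y)$.*

**Proof.** The second inequality is immediate. For the first, let $z\in\mathrm{ext}\,C(d,y)$, let the tolls $y_n$ enforce $z$, and let $x_n\in S(d,y_n)$ attain $\Phi(d,y_n)$. Along a subsequence, $x_n$ converges to some $x\in S(d,y)$ with response $z$, and $\Phi(d,y_n)\to\hat f(d,y,x)$. Taking the infimum over $z$ gives the inequality. Taking infima over $y$ gives the last statement. □

## 4 Characterization of Risk-Free Objectives

### 4.1 Two Conditions and the Main Result

For a tie at $p=(d,y)$, write $f_\lambda=f(p,x^\lambda,\tau^\lambda)$. We impose the following conditions on every tie at every $p\in D\times K_y$.

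**(C1)** If $\pi(c^0)=\pi(c^1)$ and $x^0_P-x^1_P\in N(y)$, then $f_0\le f_1$.

**(C2)** If $x^0_P\ne x^1_P$, then $f_\lambda\ge\min\{f_0,f_1\}$ for all $\lambda\in[0,1]$.

The inclusion in (C1) says that no feasible toll change makes $x^1$ cheaper relative to $x^0$. At an interior toll, (C1) therefore asks only that tied states with equal responses have equal objective values. Condition (C2) says that the designer never strictly prefers a mixture of the two states to both of them.

**Theorem 3** *An objective $f$ is risk-free if and only if it satisfies (C1) and (C2). More precisely:*

*(a) For every admissible $t$ there is a thin set outside which every demand is gap-free, simultaneously for all objectives satisfying (C1) and (C2).*

*(b) If $f$ violates (C1) or (C2), there are an admissible $t$, a continuous $g$ and a nonempty open set of demands on which the left side of (4) exceeds the right side by at least a positive constant.*

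**Proof of (a).** For each family $\mathcal B=(\mathcal B_w)_{w\in W}$ of nonempty sets $\mathcal B_w\subseteq\mathcal R_w$, consider the untolled UE with travel times $t$ in which only these routes are available. By Theorem 1 with $P=\emptyset$, its OD costs are unique outside a thin set $E_{\mathcal B}$. There are finitely many such families. Fix $d$ outside $E$ and all the sets $E_{\mathcal B}$. Fix $y\in K_y$ and put $p=(d,y)$.

*Step 1: $\hat f(p,\cdot)$ is quasiconcave on $S(p)$.* Take distinct $x^0,x^1\in S(p)$ and their tie from Lemma 3. Since $f$ ignores the travel times of unused links, Lemma 3(b) gives $\hat f(p,x^\lambda)=f_\lambda$. We must show that $f_\lambda\ge\min\{f_0,f_1\}$. If $x^0_P\ne x^1_P$, this is (C2), so assume $x^0_P=x^1_P$.

Let $\mathcal B_w$ consist of the routes of $w$ that are shortest for both $c^0$ and $c^1$. The flows that minimize both costs form the set $X=\sum_wd_w\,\mathrm{conv}\,\mathcal B_w$, which contains $x^0$ and $x^1$.

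Suppose first that some $\xi\in X$ has $\xi_P\ne x^0_P$. Replace $x^1$ by $(1-\delta)x^1+\delta\xi$ and keep $\tau^1$. The result is a tie to which (C2) applies. Letting $\delta\to0^+$ gives the required inequality.

Otherwise the tolled flows are constant on $X$. Then, for each $w$, all routes in $\mathcal B_w$ use the same tolled links and pay the same toll. Hence $x^0$ and $x^1$ are untolled equilibria for the route family $\mathcal B$. Since $d\notin E_{\mathcal B}$, their OD travel times agree. Adding the common route tolls gives $\pi(c^0)=\pi(c^1)$, and so $\pi(c^\lambda)=\pi(c^0)$. For $\lambda>0$, condition (C1) applied to the tie $(x^0,\tau^0),(x^\lambda,\tau^\lambda)$ gives $f_0\le f_\lambda$.

*Step 2: $\Psi(p)\le\eta(p)$.* Let $x^*\in S(p)$ attain $\eta(p)$. By (6),

$$z(p,x^*)=\sum_i\mu_iz_i+(0,n),$$

where the sum is a finite convex combination of extreme points of $C(p)$ and $n\in N(y)$. Let $\xi_i$ maximize $\hat f(p,\cdot)$ among the equilibria with response $z_i$, and put $\bar x=\sum_i\mu_i\xi_i\in S(p)$.

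By Lemma 3(c), $\bar x$ and $x^*$ have the same OD costs, and $\bar x_P-x^*_P=n$. Either $\bar x=x^*$, or (C1) applies to their tie. In both cases $\hat f(p,\bar x)\le\hat f(p,x^*)$. With Step 1,

$$\Psi(p)\le\min_i\hat f(p,\xi_i)\le\hat f(p,\bar x)\le\eta(p).$$

Theorem 2 now gives "$\le$" in (5). The reverse inequality holds because $\Phi\ge\eta$ and $\eta$ is lower semicontinuous. □

### 4.2 Necessity of the Conditions

To prove (b), we turn a single violating tie into a gap that survives changes of the demand. Call a tie *extendable* if, for some $\rho>0$, the points $(x^\lambda,\tau^\lambda)$ with $\lambda=-\rho$ and $\lambda=1+\rho$ also form a tie.

**Lemma 4** *Given an extendable tie at $p_0=(d_0,y_0)$, define*

$$\kappa(d,y)=(\pi(c^1)-\pi(c^0))^T(d-d_0)-(x^1-x^0)^T(y-y_0).$$

*There is an admissible $t$, with $t(x^\lambda)=\tau^\lambda$ for $\lambda\in[0,1]$, such that the following hold for every $\epsilon>0$ and all $p$ sufficiently close to $p_0$:*

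*(a) if $\kappa(p)\le0$, then $\mathrm{dist}(x^0,S(p))<\epsilon$;*

*(b) if $\kappa(p)\ge0$, then $\mathrm{dist}(x^1,S(p))<\epsilon$;*

*(c) if $\kappa(p)=0$, then $\mathrm{dist}(x^\lambda,S(p))<\epsilon$ for every $\lambda\in[0,1]$.*

**Proof.** See Appendix B. □

**Proof of Theorem 3(b).** Take a violating tie at $p_0=(d_0,y_0)$. Replace its endpoints by the points with $\lambda=\delta$ and $\lambda=1-\delta$. For small $\delta>0$, the new tie is extendable and violates the same condition.

Suppose that (C1) is violated, and take $t$ from Lemma 4. Here $\kappa(d,y)=(x^0_P-x^1_P)^T(y-y_0)$, which is nonpositive on $D\times K_y$ and zero at $y=y_0$. Put $y(d)=y_0$. By Lemma 4(a) and (c) and continuity,

$$\limsup_{d\to d_0}\eta(d,y(d))\le f_1<f_0\le\liminf_{p\to p_0}\Phi(p).$$

Suppose instead that (C2) is violated at $\lambda$. Adding a small vector to $y_0$ and subtracting it from $\tau^0$ and $\tau^1$ leaves $c^0$ and $c^1$ unchanged. By continuity of $f$, we may therefore assume that $y_0$ is interior to $K_y$. Take $t$ from Lemma 4, put $v=x^1-x^0$, and define

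$$y(d)=y_0+\frac{(\pi(c^1)-\pi(c^0))^T(d-d_0)}{\|v_P\|^2}\,v_P .$$

For $d$ near $d_0$, we have $y(d)\in K_y$ and $\kappa(d,y(d))=0$. Lemma 4 gives

$$\limsup_{d\to d_0}\eta(d,y(d))\le f_\lambda<\min\{f_0,f_1\}\le\liminf_{p\to p_0}\Phi(p).$$

In either case there are numbers $\alpha<\alpha'$, a radius $\nu>0$ and a compact neighborhood $D_0\subset D$ of $d_0$ such that, for $d\in D_0$:

- $\|y(d)-y_0\|\le\nu$ and $\eta(d,y(d))\le\alpha$;
- $\Phi(d,y)\ge\alpha'$ for all $y\in K_y$ with $\|y-y_0\|\le2\nu$.

Let $g(y)=M\max\{0,\|y-y_0\|-\nu\}$. The function $\Phi$ is bounded on $D_0\times K_y$, so for large $M$ the left side of (4) is at least $\alpha'$ throughout $D_0$. The right side is at most $\alpha$. □

### 4.3 Application to Common Objectives

**Corollary 1** *Let $F(d,y,\pi)$ be continuous, and concave in $\pi$. Let $\gamma\ge0$ and $\tilde y\in K_y$. On every network, the objective*

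$$f=F(d,y,\pi(\tau+y))+\gamma(\tilde y-y)^Tx$$

*is risk-free. In particular, if $0\in K_y$, total travel time $\tau^Tx$ and negative revenue $-y^Tx$ are risk-free.*

**Proof.** Along a tie $f_\lambda$ is concave, so (C2) holds. Under the hypothesis of (C1),

$$f_1-f_0=\gamma(y-\tilde y)^T(x^0_P-x^1_P)\ge0.$$

For the last statement, take $\tilde y=0$ and note that $\tau^Tx=d^T\pi(\tau+y)-y^Tx$ at every state. □

The next result treats the weighted objective of [3], with a constant external cost $b_a$ per vehicle added on each link.

**Corollary 2** *Consider an acyclic network with one OD pair, in which all paths between the pair are routes. Assume that there are at least two routes and that every link lies on one. Let*

$$f=\sum_{a\in A}(\omega_a\tau_a+b_a)x_a,\qquad\omega_a>0 .$$

*Then $f$ is risk-free if and only if all the weights equal a common value $\bar\omega$ and, for some $\tilde y\in K_y$, the quantity $(b-\bar\omega\tilde y)^Tr$ is the same for all routes $r$.*

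**Proof.** Under the stated conditions, $f$ equals $\bar\omega\,[d\,\pi+(\tilde y-y)^Tx]$ plus a constant multiple of $d$. Corollary 1 then applies.

Conversely, assume (C1), and let $L\ne\{0\}$ be the span of the differences of routes. Number the nodes in topological order, and let $\bar c_a>0$ be the increase in node number along link $a$. All routes have the same cost under $\bar c$.

Take $x$ in the relative interior of $K(1)$, a nonzero $v\in L$, and a toll $y$ maximizing $v^Ty$ over $K_y$, so that $v_P\in N(y)$. Let $\beta$ satisfy $\beta^Tr=0$ for all routes. For large $M$ and small $\delta>0$, the states

$$(x,\ M\bar c-y),\qquad(x-\delta v,\ M\bar c+\beta-y)$$

form a tie that satisfies the hypothesis of (C1). With $\circ$ denoting the componentwise product, we obtain

$$(\omega\circ\beta)^T(x-\delta v)\ge\delta\,\big(\omega\circ(M\bar c-y)+b\big)^Tv. \tag{8}$$

Letting $\delta\to0$ for both $\beta$ and $-\beta$ gives $(\omega\circ\beta)^Tx=0$. By continuity this also holds when $x$ is a route. Choose $\beta$ equal to $1$ on the links entering an intermediate node, $-1$ on those leaving it, and $0$ elsewhere. It follows that $\omega$ is constant along each route.

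Next take $\beta=0$ and let $M\to\infty$. This gives $(\omega\circ\bar c)^Tv\le0$ for all $v\in L$, and hence equality. Taking for $v$ the difference of two routes shows that all the weights have a common value $\bar\omega$.

Inequality (8) with $\beta=0$ now reads $b^Tv\le\bar\omega\max_{y\in K_y}y^Tv$ for all $v\in L$. By separation in $L$, we have $b\in\bar\omega K_y+L^\perp$, as claimed. □

On such a network, then, the travel times must be weighted equally, and some feasible toll must charge the differences in constant external cost between routes. The tolls need not be able to charge the congestion externality. The weights $(1,3,1)$ used in [3] violate (C1): moving flow between the second and third routes there changes the objective but not the response.

## 5 Solution Approach for Total Travel Time

In this section $0\in K_y$, and the objective is the total travel time $T(x)=t(x)^Tx$. We obtain a result valid at every demand by comparing it with a slightly larger demand. Such comparisons go back to the bicriteria bound of Roughgarden and Tardos [16]. Here the toll is rescaled together with the demand.

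For $\epsilon\ge0$, let $S^\epsilon(p)$ be defined by (2) with $0$ on the right side replaced by $-\epsilon$. This is a closed version of the regularized solution set of [3].

**Lemma 5** *Let $t$ be admissible, $s>1$, $x\in S(sd,y)$ and $\xi\in S^\epsilon(d,y/s)$. Then*

$$T(\xi)\le\frac{T(x)}{s}+\frac{s\,\epsilon}{s-1}. \tag{9}$$

**Proof.** Since $s\xi\in K(sd)$ and $x/s\in K(d)$,

$$(t(x)+y)^T(s\xi-x)\ge0,\qquad(s\,t(\xi)+y)^T(x-s\xi)\ge-s^2\epsilon .$$

Adding these inequalities eliminates the toll:

$$s\,[t(x)^T\xi+t(\xi)^Tx]-T(x)-s^2T(\xi)\ge-s^2\epsilon .$$

By monotonicity, the bracket is at most $T(x)+T(\xi)$. Substituting and dividing by $s(s-1)$ gives (9). □

Fix $d\in D$, and for $\sigma>0$ put

$$m_p(\sigma)=V_p(\sigma d)/\sigma,\qquad m_a(\sigma)=V_a(\sigma d)/\sigma.$$

When $\sum_wd_w=1$, these are the optimal average travel times at demand level $\sigma$.

**Theorem 4** *Let $t$ be admissible, let $0\in K_y$, and let the objective be total travel time.*

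*(a) The function $m_p$ is nondecreasing, and for every $\sigma>0$,*

$$m_p(\sigma)=m_p(\sigma^-),\qquad m_a(\sigma)=m_p(\sigma^+).$$

*Hence the two optimal values differ exactly at the jumps of $m_p$, of which there are at most countably many.*

*(b) If $y^s$ solves RPSBTP at demand $sd$, then $\Phi(d,y^s/s)\to V_a(d)$ as $s\to1^+$.*

*(c) At every $\sigma$ where $m_p$ is differentiable, and so at almost every $\sigma$, the regularized value $\varphi(\epsilon)=\inf_{y\in K_y}\max_{x\in S^\epsilon(\sigma d,y)}T(x)$ satisfies*

$$0\le\varphi(\epsilon)-V_p(\sigma d)\le2\sigma\sqrt{m_p'(\sigma)\,\epsilon}+o(\sqrt\epsilon)\quad\text{as }\epsilon\to0^+.$$

**Proof.** Since $0\in K_y$, we have $y/s\in K_y$ for $y\in K_y$ and $s>1$. Lemma 5 with $\epsilon=0$ gives

$$m_p(\sigma)\le m_a(\sigma)\le m_p(\sigma'),\quad\forall\,\sigma'>\sigma .$$

The function $V_p$ is lower semicontinuous, because $\eta$ is and $K_y$ is compact. Hence the nondecreasing function $m_p$ is left-continuous. The function $V_a$ is an infimum of upper semicontinuous functions and so is upper semicontinuous. Therefore

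$$m_a(\sigma)\ge m_a(\sigma^+)\ge m_p(\sigma^+)\ge m_a(\sigma),$$

which proves (a).

Lemma 5 also gives $V_a(d)\le\Phi(d,y^s/s)\le m_p(s)$, and (b) follows from (a).

The first inequality in (c) is immediate. For the second, Lemma 5 gives $\varphi(\epsilon)\le\sigma m_p(s\sigma)+s\epsilon/(s-1)$. With $s=1+k\sqrt\epsilon$ and $k>0$,

$$\limsup_{\epsilon\to0^+}\frac{\varphi(\epsilon)-V_p(\sigma d)}{\sqrt\epsilon}\le k\sigma^2m_p'(\sigma)+\frac1k .$$

Taking the infimum over $k$ proves (c). □

Part (b) approximates the risk-averse problem by risk-prone ones: inflate the demand, solve RPSBTP, and deflate the toll. Unlike the method of [3], it needs neither affine travel times nor a representation of the UE solution set. It does require global solutions of RPSBTP, although (9) gives a valid worst-case bound from any feasible one.

Part (c) adds a rate to the convergence result [3, Theorem 5] for this objective. Square-root estimates for the cost of approximate equilibria are known for separable convex or polynomial travel times without toll optimization [17, 18]. Part (c) allows any admissible $t$, but it holds only at almost every demand level.

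## 6 An Illustrative Example

Consider two parallel links with demand $d$, a toll $y\in[0,1]$ on link 2, and

$$t_1=x_1+2x_2,\qquad t_2=x_2+h(x_2),$$

where $h\ge1$ is continuous and nondecreasing. We take $\Omega=\mathbb R^2$. The map $t$ is monotone, since the quadratic form of its linear part is $(x_1+x_2)^2$. On $K(d)$,

$$t_2+y-t_1=h(x_2)+y-d,\qquad T=d^2+x_2h(x_2). \tag{10}$$

First let $h\equiv1$. All traffic takes link 1 if $y>d-1$ and link 2 if $y<d-1$. If $y=d-1$, every split is an equilibrium, and the responses $(d+x_2,-x_2)$ form a segment. For $1<d<2$, both endpoints are enforceable. Three objectives behave as follows.

1. *Revenue.* For every $d\in(1,2)$, the risk-prone optimal toll is $d-1$, where the response is not unique. The predicted revenue is $d(d-1)$, and the worst-case revenue is zero. A slightly lower toll guarantees nearly the predicted amount, as Corollary 1 asserts for almost every demand.

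2. *Total travel time.* The risk-prone optimal average is $d$ for $d\le2$ and $d+1$ for $d>2$. The two models differ only at $d=2$, where $V_p=4$ and $V_a=6$.

3. *Maximum link flow.* The objective $\max\{x_1,x_2\}$ violates (C2). We have $V_p=d/2$ and $V_a=d$ for all $d\in[1,2]$.

Now let $Q\subset(2,3)$ be any countable set. Choose a strictly increasing, left-continuous function $J:[2,3]\to[0,1]$, with $J(2)=0$ and $J(3)=1$, whose set of discontinuities is $Q$. Define

$$h(u)=\sup\{d\in[2,3]:J(d)\le u\}-1,\quad u\ge0 .$$

This function is nondecreasing, and it is continuous because $J$ is strictly increasing.

Let $d\in(2,3)$. By (10), the equilibria under $y=1$ are the flows with $x_2\in[J(d),J(d^+)]$. Under $y<1$, all equilibria have $x_2\ge J(d^+)$. Since $T$ increases with $x_2$, the optimal total travel times are

$$V_p(d)=d^2+(d-1)J(d),\qquad V_a(d)=d^2+(d-1)J(d^+).$$

Within $(2,3)$ they differ exactly on $Q$. Thus, for one OD pair, the countable exceptional sets of Theorems 3 and 4 can be dense in an interval. Adding further OD pairs on separate links turns each point of $Q$ into a hypersurface of exceptional demands.

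## 7 Conclusion

We characterized the objectives for which, under all admissible travel times and all continuous costs of tolling, risk-prone and risk-averse SBTP have the same value at almost every demand. Small toll changes almost always let the designer choose among the extreme responses. A gap can persist only if the objective prefers an outcome that feasible tolls cannot favor, or prefers a mixture of tied outcomes to both of them. Total travel time does neither when the zero toll is feasible. Several questions remain.

(a) The travel times constructed in Lemma 4 are in general nonseparable, and a link's travel time may decrease with the flow on another link. For narrower classes of travel times, (C1) and (C2) remain sufficient, but we have not shown that they are necessary.

(b) Our results concern optimal values and nearly optimal tolls. The infimum in RASBTP may still fail to be attained, as it does in [3, Appendix C].

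(c) Theorem 1 does not give a procedure for finding the enforcing tolls. A counterpart of Theorem 4(b) for all risk-free objectives would be useful, as would extensions to elastic demand and to several user classes.

## Appendices

### A Convex Sets, Monotone Operators and Thin Sets

This appendix collects the classical facts used in the paper.

**Theorem A.1** ([19, Theorems 18.5 and 18.6]) *A nonempty closed convex subset of $\mathbb R^n$ that contains no line is the sum of its recession cone and the convex hull of its extreme points. Each of its extreme points is a limit of exposed points, that is, of points that are the unique maximizer of some linear function over the set.*

**Theorem A.2** ([20, Chapters 20, 21 and 25]) *The following statements hold in $\mathbb R^n$.*

*(a) Continuous monotone maps defined on $\mathbb R^n$, normal cone maps of nonempty closed convex sets, and inverses of maximal monotone operators are maximal monotone.*

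*(b) A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*

*(c) A maximal monotone operator has a closed graph, and it is surjective if its domain is bounded.*

A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane. The next lemma comes from the theory of contingents; see [21, Chapter IX].

**Lemma A.1** *Let $E\subset\mathbb R^n$. Suppose that for each $d\in E$ some unit vector is not the limit of $(d_j-d)/\|d_j-d\|$ for any sequence $d_j\to d$ in $E\setminus\{d\}$. Then $E$ is thin.*

**Proof.** The limit directions at $d$ form a closed set. We may therefore choose a missing direction $e$ from a fixed countable dense subset of the unit sphere. There is then an integer $k\ge2$ such that

$$e^T(d'-d)\le(1-1/k)\|d'-d\|$$

for all $d'\in E$ with $\|d'-d\|<1/k$. Partition $E$ according to $(e,k)$, and split each part into countably many pieces of diameter less than $1/k$. Any two points of one piece satisfy $|e^T(d'-d)|\le(1-1/k)\|d'-d\|$. Hence the piece lies in the graph of a Lipschitz function over $e^\perp$. □

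### B Proof of Lemma 4

**Proof.** Put

$$v=x^1-x^0,\qquad\beta=\tau^1-\tau^0,\qquad\Delta=\pi(c^1)-\pi(c^0),\qquad I=\{x^\lambda:0\le\lambda\le1\}.$$

By (3), $\beta^Tv=0$ and $(\tau^0+y_0)^Tv=0$.

*Step 1: the travel times.* Define

$$\ell(\xi)=\frac{v^T(\xi-x^0)}{\|v\|^2},\qquad\psi(l)=\min\{l,0\}+\max\{l-1,0\},$$

and let $H$ be the orthogonal projection onto $v^\perp$. For $\xi\in\mathbb R^A$, set

$$\bar t(\xi)=\tau^0+H(\xi-x^0)+\ell(\xi)\beta+\frac{\psi(\ell(\xi))-\beta^T(\xi-x^0)}{\|v\|^2}\,v. \tag{11}$$

Then $\bar t(x^\lambda)=\tau^\lambda$ for $\lambda\in[0,1]$. In the monotonicity product the two terms containing $\beta$ cancel, leaving

$$(\bar t(\xi)-\bar t(\xi'))^T(\xi-\xi')=\|H(\xi-\xi')\|^2+\big(\psi(\ell(\xi))-\psi(\ell(\xi'))\big)\big(\ell(\xi)-\ell(\xi')\big)\ge0. \tag{12}$$

If $\Omega=\mathbb R^A$, take $t=\bar t$, which is piecewise affine.

If $\Omega=(0,\infty)^A$, choose a closed ellipsoid $B\subset\Omega$ with $\tau^0$ and $\tau^1$ in its interior, and let $N_B$ be its normal cone map. Put $t=(\bar t^{-1}+N_B)^{-1}$. By Theorem A.2, $t$ is maximal monotone and has nonempty values, all contained in $B$. A vector $\theta$ belongs to $t(\xi)$ exactly when $\theta=\bar t(\xi-n)$ for some $n\in N_B(\theta)$.

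Suppose that $t(\xi)$ contained distinct vectors $\theta,\theta'$, with normals $n,n'$. Monotonicity of $\bar t$ would give

$$n^T(\theta-\theta')+n'^T(\theta'-\theta)\le0 .$$

By strict convexity of $B$, each term is positive unless its normal vanishes. So $n=n'=0$ and $\theta=\theta'$, a contradiction. Thus $t$ is single-valued. It is bounded and has a closed graph, so it is continuous. Its restriction to $\mathbb R^A_+$ is admissible, and $t(\xi)=\bar t(\xi)$ whenever $\bar t(\xi)\in B$.

For either choice of $\Omega$, therefore, $t=\bar t$ near $I$.

*Step 2: $S(p_0)=I$.* Each $(x^\lambda,\tau^\lambda)$ is a state, so $I\subset S(p_0)$. Let $\xi\in S(p_0)$ be near $I$. By Lemma 3(a) and (3), the expression (12) vanishes for $\xi'=x^{1/2}$. This forces $\xi\in I$. Since $S(p_0)$ is convex, $S(p_0)=I$. By Lemma 1, $S(p)$ lies in any prescribed neighborhood of $I$ when $p$ is close to $p_0$.

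*Step 3: shortest routes near $I$.* For $r\in\mathcal R_w$, the excess cost $(c^\lambda)^Tr-\pi_w(c^\lambda)$ is affine and nonnegative on $[-\rho,1+\rho]$. It is therefore either identically zero or positive on $[0,1]$. Let $\mathcal B_w$ be the set of routes of the first kind. Then

$$\beta^Tr=\Delta_w,\quad\forall r\in\mathcal B_w. \tag{13}$$

By continuity, if $\xi$ is near $I$ and $y$ is near $y_0$, every shortest route of $w$ under $t(\xi)+y$ belongs to $\mathcal B_w$.

*Step 4: feasible translations near $I$.* Put

$$\xi[\lambda]=\xi+(\lambda-\ell(\xi))v=x^\lambda+H(\xi-x^0).$$

Then $\|\xi[\lambda]-x^\lambda\|\le\mathrm{dist}(\xi,I)$. We claim that if $d$ is near $d_0$ and $\xi\in K(d)$ is near $I$, then

$$\xi[\lambda]\in K(d),\quad\forall\lambda\in[-\rho/2,\,1+\rho/2]. \tag{14}$$

The set $\{(d,\xi):d\ge0,\ \xi\in K(d)\}$ is a finitely generated cone, so it is described by finitely many linear inequalities. Along $(d_0,x^\lambda)$, the slack of each is affine and nonnegative for $\lambda\in[-\rho,1+\rho]$. If the slack is identically zero, the inequality is unaffected by translation along $v$. Otherwise the slack is positive on $[-\rho/2,1+\rho/2]$, and the inequality holds at all nearby points. This proves (14).

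*Step 5: equilibria near $p_0$.* Let $p=(d,y)$ be near $p_0$, and let $\xi\in S(p)$. By (14), both $v$ and $-v$ are feasible directions at $\xi$. Hence

$$v^T(t(\xi)+y)=0. \tag{15}$$

The flows $\xi$ and $x^0$ use only routes in the sets $\mathcal B_w$, so (13) gives $\beta^T(\xi-x^0)=\Delta^T(d-d_0)$. Substituting (11) into (15), we obtain

$$\psi(\ell(\xi))=\Delta^T(d-d_0)-v^T(y-y_0)=\kappa(p).$$

If $\kappa(p)<0$, then $\ell(\xi)<0$, and so $\|\xi-x^0\|=\mathrm{dist}(\xi,I)$. If $\kappa(p)>0$, then $\ell(\xi)>1$, and so $\|\xi-x^1\|=\mathrm{dist}(\xi,I)$. With Step 2, this proves (a) and (b) when $\kappa(p)\ne0$.

Finally, let $\kappa(p)=0$, so that $\ell(\xi)\in[0,1]$, and fix $\lambda\in[0,1]$. By (14) and (15), the flow $\xi[\lambda]$ is feasible and minimizes the cost $t(\xi)+y$. By (11),

$$t(\xi[\lambda])=t(\xi)+(\lambda-\ell(\xi))\beta .$$

By (13), this change shifts the costs of all routes in $\mathcal B_w$ by the same amount. By Step 3, the shortest routes lie in $\mathcal B_w$ both before and after the change. They are therefore the same routes, and $\xi[\lambda]\in S(p)$. Since $\|\xi[\lambda]-x^\lambda\|\le\mathrm{dist}(\xi,I)$, this proves (c) and the remaining cases of (a) and (b). □
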